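\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\feddane}{\texttt{FedDANE}\xspace}
\newcommand{\dane}{\texttt{DANE}\xspace}
\newcommand{\cross}{\texttt{CrossDANE}\xspace}

\begin{document}

\title{Pipelining \feddane: Tight Round Bounds for Similar, Strongly Convex Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Newton-type methods such as \feddane~\cite{feddane} spend two communication rounds on each update, and pipelining has been suggested as a way to remove one of them. We determine how much any algorithm can save when the server holds no data and the local functions are $\sigma$-strongly convex with a fixed condition number $\kappa\ge3$. Let the Hessian dissimilarity be $\delta\le\sigma$ on average and $\delta_{\max}\ge\delta$ on the worst device, and allow each device $Q$ gradient evaluations or exact subproblem solves per round. With sufficiently many devices and dimensions, the minimax relative distance to the solution after $R$ rounds is $\Theta(1)^R\alpha^{\lfloor R/2\rfloor}\beta^{\lfloor (R-1)/2\rfloor}$, where $\alpha=\delta/\sigma$ and $\beta=\max\{\min\{1,\delta_{\max}/\sigma\},Q^{-1/2}\}$. The lower bound covers all randomized algorithms, with messages of any size. It shows that, as $\alpha\to0$, two rounds per update are optimal in the leading constant whenever $Q$ is bounded or only the average dissimilarity is small. In the other regimes, a new method with one round per update attains the bound under full participation.
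\end{abstract}

\section{Introduction}

In federated learning, a server fits a model to data that stay on remote devices, and the main cost is the number of communication rounds. Newton-type methods reduce this cost by using each device's own loss as a model of the global curvature. The standard example is \dane~\cite{dane}. If the local functions are $\sigma$-strongly convex and their Hessians differ by $\delta\ll\sigma$, one \dane update multiplies the distance to the solution by at most $\alpha=\delta/\sigma$.

Each update takes two rounds, one to collect gradients and one to collect local solutions. Li et al.~\cite{feddane}, who adapted the method to federated networks under the name \feddane, list this as one of its limitations. They suggest a pipelined variant that sends both messages at once and works with stale gradients, and they leave its study open.

The known lower bound leaves room for such a saving. The construction of Arjevani and Shamir~\cite{as15} permits the error to fall by a factor of order $\alpha$ in \emph{every} round, whereas \dane guarantees this factor in every \emph{second} round. The best error after $R$ rounds could thus lie anywhere between roughly $\alpha^{R}$ and $\alpha^{R/2}$.

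In this work, we close this gap for a fixed condition number $\kappa\ge3$ and $\delta\le\sigma$. Two more quantities turn out to matter. One is the dissimilarity $\delta_{\max}$ of the worst device, where $\delta$ now denotes the average dissimilarity. The other is the number $Q$ of gradient evaluations or subproblem solves that a device performs per round. With enough devices and dimensions, the optimal contraction per round is of order
\begin{equation*}
\sqrt{\frac{\delta}{\sigma}\cdot\min\Big\{1,\ \frac{\delta_{\max}}{\sigma}+\frac1{\sqrt Q}\Big\}}.
\end{equation*}
For small $\alpha$ and high accuracy, this has three consequences.
\begin{itemize}
\item No pipelined variant with a bounded number of local calls per round improves the leading constant in the round count of \dane, even if $\delta_{\max}=\delta$.
\item If only the average dissimilarity is small, no finite amount of local work improves that constant either.
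\item If $\delta_{\max}=\delta$, the number of rounds can be halved. This takes $\alpha^{-2+o(1)}$ local calls per round, while $O(\log(1/\alpha))$ gradient steps solve a \dane subproblem to relative accuracy $\alpha$.
\end{itemize}

The lower bound is our main result. It holds for all randomized algorithms and all participation patterns, even if devices exchange Hessians. The matching upper bound uses full participation and comes from \dane together with a new method, \cross. Throughout, the server has no data of its own, as in~\cite{feddane}.

\section{Related Work}

{\bf \dane and Its Variants.} Shamir et al.~\cite{dane} introduced \dane and proved a contraction of order $\alpha^2$ per update on quadratics. Reddi et al.~\cite{aide} allowed inexact local solutions. For non-quadratic losses, Fan et al.~\cite{cease} obtained a contraction of order $\alpha$, which improves near the solution when the Hessians are Lipschitz. Jiang et al.~\cite{daneplus,sdane} analyzed \dane and accelerated variants under the average dissimilarity condition of Khaled and Jin~\cite{svrp}. Stale gradient corrections are used in \texttt{SCAFFOLD}~\cite{scaffold}, whose rates under Hessian similarity were recently sharpened in~\cite{sharp}. Gradient tracking methods~\cite{sonata,netdane} average gradients taken at different local models. \cross borrows that idea, and adds evaluations at other devices' models to cancel the resulting error. If the server holds a representative dataset, it can solve the subproblem itself between rounds~\cite{csl,spag}, and the question studied here does not arise.

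\vspace{.5em}
{\bf Lower Bounds on Communication.} Arjevani and Shamir~\cite{as15} proved an $\Omega(\sqrt{\delta/\sigma}\log(1/\epsilon))$ round bound using a quadratic chain. This is the right order for $\delta\ge\sigma$. For $\delta\le\sigma$, the coordinates of their solution decay by a factor of order $\alpha$ per link, and one link is revealed per round. Wang~\cite{capped} studies lower bounds under Hessian similarity when participation is capped. We know of no earlier bound showing that the second round of \dane is necessary, and quadratic instances cannot give one (Proposition~\ref{prop:dane}). Our model follows the intermittent communication model of Woodworth et al.~\cite{graph}. We hide directions by a random rotation, a standard technique~\cite{ws16,carmon}. The new part of the construction is a family of masks that make each device uninformative in the region it can reach on its own.

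\section{Methods}

We first fix the computational model (Section~\ref{sec:setup}) and place \feddane and its variants in it (Section~\ref{sec:prelim}). We then describe \cross (Section~\ref{sec:cross}).

\subsection{Problem Setup}\label{sec:setup}

We minimize
\begin{equation*}
f(w)=\frac1N\sum_{k=1}^N F_k(w),\qquad w\in\mathbb R^d,
\end{equation*}
where device $k$ holds $F_k$. Each $F_k$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\sigma$. The initial model is $0$, and the minimizer satisfies $\|w^*\|\le D$.

A device accesses its function through two kinds of \emph{local calls}. In an \emph{evaluation}, it chooses a point $w$. In a \emph{solve}, it chooses $y\in\mathbb R^d$ and $\mu\ge0$, which determine
\begin{equation*}
w=\argmin_x\ F_k(x)-\langle y,x\rangle+\tfrac\mu2\|x\|^2 .
\end{equation*}
In both cases it learns $w$, $F_k(w)$ and $\nabla F_k(w)$. We refer to $w$ as the \emph{point} of the call.

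\begin{definition}[$(R,Q)$-algorithm]
In each of $R$ rounds, every device makes at most $Q$ local calls in sequence. A call may depend, in any measurable way, on shared randomness, on the results of all devices in earlier rounds, and on the device's own results in the current round. The output $\hat w$ may depend on the randomness and on all results.
\end{definition}

Messages and memory are unrestricted, and all problem constants are known. Partial participation is included, since a device may make no calls.

\subsection{Preliminaries: \feddane and Pipelining}\label{sec:prelim}

Given a model $w$, \feddane uses one round to form the average $g$ of the gradients of sampled devices at $w$. In a second round, sampled devices compute
\begin{equation}\label{eq:sub}
\argmin_x\ F_k(x)+\langle g-\nabla F_k(w),x\rangle+\tfrac\mu2\|x-w\|^2,
\end{equation}
and the server averages the solutions. With all devices participating and exact solutions, this is \dane.

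The pipelined variant suggested in~\cite{feddane} takes $g$ from the previous model, so that both messages can travel together. It needs at most two evaluations and one solve per round. It is therefore an $(R,3)$-algorithm, and remains one under any choice of $\mu$, any decay of the correction term, and any server update. Replacing the solve by $E$ gradient steps gives an $(R,E+2)$-algorithm.

\subsection{Proposed Method: \cross}\label{sec:cross}

A device can report a gradient that is not stale by evaluating it at its own new model. The server then obtains $g_t=\frac1N\sum_j\nabla F_j(w_j^t)$, which is in general not the gradient of $f$ at any known point. In \cross, device $k$ compares $g_t$ with its own gradients at a sample of the same points $w_j^t$ (Algorithm~\ref{alg:cross}). All devices use the same sample, so the sampling error moves them together and their models stay close to each other. The method is an $(R,m+1)$-algorithm.

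\begin{algorithm}[h]
\caption{Proposed method: \cross}\label{alg:cross}
\begin{algorithmic}[1]
\STATE {\bf Input:} number of rounds $R$, sample size $m$
\STATE In round 1, device $k$ sends $w_k^1=0$ and $\nabla F_k(w_k^1)$
\FOR{$t=1,\dots,R-1$}
\STATE Server forms $g_t=\frac1N\sum_j\nabla F_j(w_j^t)$ and draws a list $J_t$ of $m$ independent uniform device indices
\STATE Server broadcasts $g_t$ and $(w_j^t)_{j\in J_t}$
\STATE Every device $k$ computes
\begin{align*}
y_k&=\tfrac1m\textstyle\sum_{j\in J_t}\nabla F_k(w_j^t)-g_t,\\
w_k^{t+1}&=\textstyle\argmin_x\ F_k(x)-\langle y_k,x\rangle
\end{align*}
\STATE Device $k$ sends $w_k^{t+1}$ and $\nabla F_k(w_k^{t+1})=y_k$
\ENDFOR
\STATE {\bf Output:} $\hat w=\frac1N\sum_kw_k^R$
\end{algorithmic}
\end{algorithm}

\section{Analysis}

The analysis in~\cite{feddane} uses the $B$-local dissimilarity condition $\frac1N\sum_k\|\nabla F_k\|^2\le B^2\|\nabla f\|^2$. If this holds everywhere, then $w^*$ minimizes every $F_k$, and a strongly convex device can find it alone. We instead use the two standard conditions for Newton-type methods~\cite{scaffold,svrp,daneplus}.

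\begin{definition}[Hessian Dissimilarity]
Let $h_k=F_k-f$. The devices are $(\delta,\delta_{\max})$-dissimilar if, for all $x,y$,
\begin{align}
\frac1N\sum_k\|\nabla h_k(x)-\nabla h_k(y)\|^2&\le\delta^2\|x-y\|^2,\label{eq:avg}\\
\max_k\|\nabla h_k(x)-\nabla h_k(y)\|&\le\delta_{\max}\|x-y\|.\label{eq:max}
\end{align}
\end{definition}

An \emph{instance} is a family $F_1,\dots,F_N$ that satisfies these conditions and those of Section~\ref{sec:setup}. We assume throughout that $0<\delta\le\min\{\sigma,\delta_{\max}\}$ and $R,Q\ge1$, and we write
\begin{gather*}
\alpha=\delta/\sigma,\qquad \bar\alpha=\min\{1,\delta_{\max}/\sigma\},\\
A_R(\nu)=\alpha^{\lfloor R/2\rfloor}\,\nu^{\lfloor (R-1)/2\rfloor}.
\end{gather*}

\subsection{Lower Bound}

\begin{theorem}[Lower Bound]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge3$, and suppose that either
\begin{itemize}
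\item[(a)] $\nu=\bar\alpha$ and $N\ge\max\{16,\bar\alpha^2/\alpha^2\}$, or
\item[(b)] $\nu=Q^{-1/2}$ and $N\ge32Q$.
\end{itemize}
If $d\ge2^{16}R^2N^2Q/\alpha^2$, then for every $(R,Q)$-algorithm there is an instance with $C^\infty$ local functions on which
\begin{equation*}
\E\|\hat w-w^*\|\ge c^R A_R(\nu)\,D .
\end{equation*}
This remains true if each call also returns all higher derivatives of $F_k$ at its point.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The solution is a sum of orthogonal vectors of decreasing length, and each vector can be observed only near the sum of the preceding ones. In an even round, every device finds the next vector up to a private relative error $\alpha$. This error confines the device to a thin tube, inside which a mask hides the following vector.

In case (a), each device carries only its own mask. The tubes are disjoint, so the masks add little to the average dissimilarity. In case (b), every device carries all the masks, so they add no dissimilarity at all. In the next round a device can then learn what the others see by visiting their tubes, but each tube costs it one call.

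\subsection{Upper Bounds}

We first record the rate of \dane. It is essentially known~\cite{dane,cease}, and Appendix~\ref{app:dane} gives a short proof under~\eqref{eq:avg}.

\begin{proposition}[Convergence: \dane]\label{prop:dane}
With $\mu=0$, \dane is an $(R,1)$-algorithm that satisfies $\|\hat w-w^*\|\le A_R(1)D$. If all $F_k$ are quadratic, it satisfies $\|\hat w-w^*\|\le\alpha^{2\lfloor R/2\rfloor}D$.
\end{proposition}

\begin{theorem}[Convergence: \cross]\label{th:upper}
Suppose that $\nu=\delta_{\max}/\sigma+\kappa/\sqrt m\le1$. For all $N$ and $d$, Algorithm~\ref{alg:cross} satisfies
\begin{equation*}
\big(\E\|\hat w-w^*\|^2\big)^{1/2}\le3^{R-1}A_R(\nu)\,D .
\end{equation*}
If $J_t$ instead lists every device once, the same statement holds with $\nu=\delta_{\max}/\sigma$.
\end{theorem}

The proof (Appendix~\ref{app:upper}) tracks the error of the local models and their spread. Error turns into spread with a factor of order $\alpha$, and spread turns back into error with a factor $\nu$. This accounts for the geometric mean in the rate.

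\subsection{Optimal Number of Rounds}

Let $\mathcal E_R$ be the minimax value of $\E\|\hat w-w^*\|$ over $(R,Q)$-algorithms and instances, maximized over $N$ and $d$. Let $R^*(\epsilon)$ be the least $R$ with $\mathcal E_R\le\epsilon D$, where $0<\epsilon<1$.

\begin{corollary}[Minimax Rate]\label{cor:minimax}
Let $\kappa\ge3$ and $\beta=\max\{\bar\alpha,Q^{-1/2}\}$. For every $R\ge1$,
\begin{equation*}
c^RA_R(\beta)\le\mathcal E_R/D\le(5\sqrt\kappa)^RA_R(\beta).
\end{equation*}
For fixed $\kappa$ and $\alpha\to0$, uniformly in $\epsilon$, $Q$ and $\delta_{\max}$,
\begin{equation*}
R^*(\epsilon)=(2+o(1))\frac{\log(1/\epsilon)}{\log(1/\alpha)+\log(1/\beta)}+O(1).
\end{equation*}
\end{corollary}

See Appendix~\ref{app:cor} for the proof. To interpret the formula, put $\ell=\log(1/\epsilon)/\log(1/\alpha)$, so that $2\lceil\ell\rceil$ rounds suffice for \dane. If $Q=\alpha^{-o(1)}$, or if $\delta_{\max}\ge\sigma$, then
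\begin{equation*}
R^*(\epsilon)=(2+o(1))\,\ell+O(1).
\end{equation*}
In these cases pipelining saves nothing to leading order. If $\delta_{\max}=\delta$ and $Q=\lceil\alpha^{-q}\rceil$ with $0\le q\le2$, then
\begin{equation*}
R^*(\epsilon)=\Big(\frac4{2+q}+o(1)\Big)\ell+O(1).
\end{equation*}
The full factor of two is gained at $q=2$, and further local work does not change the leading constant.

\subsection{Device-specific Constants}

The dependence on $\delta_{\max}$ is not caused by a few outlying devices.

\begin{corollary}[Device-specific Dissimilarity]\label{cor:specific}
Replace~\eqref{eq:max} by the weaker condition that each $\nabla h_k$ is $\delta_k$-Lipschitz, with $\frac1N\sum_k\delta_k^2\le\delta_{\max}^2$. Then Theorems~\ref{th:lower} and~\ref{th:upper} and Corollary~\ref{cor:minimax} hold unchanged.
\end{corollary}

Indeed, Appendix~\ref{app:upper} uses only this condition, and enlarging the class of instances preserves the lower bound. What separates the two parameters is that~\eqref{eq:avg} tests all devices at the same pair of points, while $\delta_k$ tests each device where it is least representative. A local solve can take every device to such a place at once.

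\section{Discussions}

The results identify the purpose of the gradient round in \feddane: it makes all devices evaluate at one common point near the solution. Gradients at the devices' own models can replace this round only if the devices are individually similar and can afford many evaluations at each other's models.

Several questions remain. Our bounds fix the leading constant only as $\delta/\sigma\to0$, and they do not determine how the term $Q^{-1/2}$ scales with a large condition number. The hard instances are high-dimensional, and their third derivatives grow with $R$, so the lower bound does not cover a fixed dimension or a fixed Lipschitz constant for the Hessians. Finally, the upper bounds use every device in every round. With the low participation studied in~\cite{feddane}, the lower bound still holds but need not be tight.

\begin{thebibliography}{99}
\bibitem{feddane} T.~Li, A.~K. Sahu, M.~Zaheer, M.~Sanjabi, A.~Talwalkar, and V.~Smith. FedDANE: A federated Newton-type method. arXiv:2001.01920, 2020.
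\bibitem{dane} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem{as15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{aide} S.~J. Reddi, J.~Kone\v{c}n\'y, P.~Richt\'arik, B.~P\'oczos, and A.~Smola. AIDE: Fast and communication efficient distributed optimization. arXiv:1608.06879, 2016.
\bibitem{cease} J.~Fan, Y.~Guo, and K.~Wang. Communication-efficient accurate statistical estimation. \emph{J. Amer. Statist. Assoc.}, 2023.
\bibitem{daneplus} X.~Jiang, A.~Rodomanov, and S.~U. Stich. Federated optimization with doubly regularized drift correction. \emph{ICML}, 2024.
\bibitem{sdane} X.~Jiang, A.~Rodomanov, and S.~U. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084, 2024.
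\bibitem{svrp} A.~Khaled and C.~Jin. Faster federated optimization under second-order similarity. \emph{ICLR}, 2023.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{sharp} Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
\bibitem{sonata} Y.~Sun, G.~Scutari, and A.~Daneshmand. Distributed optimization based on gradient tracking revisited: Enhancing convergence rate via surrogation. \emph{SIAM J. Optim.}, 2022.
\bibitem{netdane} B.~Li, S.~Cen, Y.~Chen, and Y.~Chi. Communication-efficient distributed optimization in networks with gradient tracking and variance reduction. \emph{JMLR}, 2020.
\bibitem{csl} M.~I. Jordan, J.~D. Lee, and Y.~Yang. Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.}, 2019.
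\bibitem{spag} H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. \emph{ICML}, 2020.
\bibitem{capped} R.~Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.
\bibitem{graph} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.
\bibitem{ws16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\end{thebibliography}

\newpage
\onecolumn
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

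\subsection{Proof for Theorem~\ref{th:lower}}\label{app:lower}

Multiplying all local functions by a known constant does not change what the calls reveal, so we take $\sigma=1/2$. Below, $C$ denotes absolute constants, and $\xi\in(0,1/8]$ is a small absolute constant fixed in Lemma~\ref{lem:valid}. No constant $C$ depends on $\xi$. The two cases use the same construction, with parameters
\begin{equation*}
\text{(a)}\quad M=16,\quad \eta=\bar\alpha,\quad \Lambda_k=\{k\};
\qquad\qquad
\text{(b)}\quad M=32Q,\quad \eta=1,\quad \Lambda_k=\{1,\dots,N\}.
\end{equation*}
In both cases $M\le N$ and $\eta/\sqrt M\ge\nu/6$. Split the devices into $M$ groups, each of size at most $2N/M$.

\medskip
{\bf The vectors.} Let $V=V_1\oplus\dots\oplus V_{R+1}\subset\mathbb R^d$ be an orthogonal sum of $N$-dimensional subspaces. Stage $i$ of the construction consists of vectors $z_{i,1},\dots,z_{i,N}\in V_i$. Given these, put
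\begin{equation*}
\bar z_i=\frac1N\sum_kz_{i,k},\qquad a_i=\|\bar z_i\|,\qquad x_i=\bar z_1+\dots+\bar z_i,\qquad \tau_i=\frac{\alpha a_i}8,\qquad r_i=\frac{a_i}4,
\end{equation*}
with $x_0=0$ and with one exception: if $R$ is even, then $r_R=\tau_R$. The stages are defined in order.
\begin{itemize}
\item \emph{Odd $i\le R$.} Take orthonormal vectors $e_{i,1},\dots,e_{i,M}\in V_i$, and let $z_{i,k}=b_ie_{i,g}$ when device $k$ is in group $g$. Then $b_i/\sqrt M\le a_i\le b_i$. Choose $b_1$ so that $a_1=D/2$, and set $b_i=\xi\eta\tau_{i-1}$ for $i\ge3$.
\item \emph{Even $i\le R$.} Take a unit vector $v_i\in V_i$, and unit vectors $u_{i,1},\dots,u_{i,N}\in V_i\cap v_i^\perp$ that form a regular simplex centered at $0$. They sum to zero and have negative pairwise inner products. Let $z_{i,k}=a_i(v_i+\alpha u_{i,k})$ with $a_i=\xi r_{i-1}$.
\item \emph{Last stage.} All $z_{R+1,k}$ equal one vector of length $a_{R+1}=\xi r_R$.
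\end{itemize}
There are $\lfloor(R-1)/2\rfloor$ odd stages with $3\le i\le R$. We call them \emph{masked}, and each satisfies $a_i\ge(\xi/8)\alpha(\eta/\sqrt M)a_{i-1}$. Every other stage $i\ge2$ satisfies $a_i=(\xi/4)a_{i-1}$, except that $a_{R+1}=(\xi/8)\alpha a_R$ for even $R$. Hence
\begin{equation}\label{eq:amp}
a_{R+1}\ge\frac D2\Big(\frac\xi8\Big)^RA_R(\nu/6)\ge\frac D2\Big(\frac\xi{48}\Big)^RA_R(\nu).
\end{equation}

\medskip
{\bf The functions.} Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $i\ge1$, let $\mathcal B_i$ be the closed ball in $\mathbb R^d$ with center $x_i$ and radius $r_i$, and let $\psi_i(w)=\chi(\|w-x_i\|/r_i)$. Put $\mathcal B_0=\mathbb R^d$ and $\psi_0=1$.

For even $i\le R$, let $P_{i,k}$ be the orthogonal projector onto $V_i\cap z_{i,k}^\perp$. For even $i<R$, define the closed \emph{tubes}
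\begin{equation*}
T_{i,k}=\{w\in\mathcal B_i:\ \|P_{i,k}w\|\le\tau_i\}.
\end{equation*}
For a masked stage $i$, define the \emph{masks}
\begin{equation*}
\omega_{i,j}(w)=\psi_{i-1}(w)\;\chi\Big(\frac{\|P_{i-1,j}w\|}{\tau_{i-1}}\Big)\;\chi\Big(\frac{|\langle z_{i,j},w\rangle|}{b_i\tau_{i-1}}\Big)\;\langle z_{i,j},w\rangle .
\end{equation*}
The mask $\omega_{i,j}$ vanishes outside $T_{i-1,j}$. For all other stages, set $\omega_{i,j}=0$. The local functions are
\begin{equation*}
F_k(w)=\frac12\|w\|^2-\sum_{i=1}^{R+1}\phi_{i,k}(w),\qquad
\phi_{i,k}(w)=\psi_{i-1}(w)\langle z_{i,k},w\rangle-\sum_{j\in\Lambda_k}\omega_{i,j}(w).
\end{equation*}
They are $C^\infty$, because $\chi$ is constant near $0$.

\begin{lemma}[Geometry]\label{lem:geo}
\leavevmode
\begin{itemize}
\item[(i)] For even $i\le R$, we have $\|P_{i,k}x_i\|>5\tau_i$. For even $i<R$, the tubes $T_{i,1},\dots,T_{i,N}$ are pairwise disjoint and lie at distance more than $4\tau_i$ from $x_i$.
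\item[(ii)] For $1\le i\le R+1$, the ball $\mathcal B_i$ lies within distance $2a_i$ of $x_{i-1}$ and is contained in $\mathcal B_{i-1}$. If $i$ is masked, $\mathcal B_i$ meets no tube $T_{i-1,j}$.
\item[(iii)] The function $\phi_{i,k}$ vanishes outside $\mathcal B_{i-1}$ and equals $\langle z_{i,k},\cdot\rangle$ on a neighborhood of $\mathcal B_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The component of $x_i$ in $V_i$ is $a_iv_i$. Its distance to the line through $z_{i,k}$ is $\alpha a_i/\sqrt{1+\alpha^2}\ge\alpha a_i/\sqrt2>5\tau_i$. This gives the first claim and the distance claim.

Suppose that $w\in T_{i,k}\cap T_{i,j}$ with $j\ne k$. Then the component of $w$ in $V_i$ is within $\tau_i$ of some point $t_k(v_i+\alpha u_{i,k})$ and of some point $t_j(v_i+\alpha u_{i,j})$. Since $w\in\mathcal B_i$, we have $\langle v_i,w\rangle\ge3a_i/4$, so $t_k,t_j\ge5a_i/8$. The two points are therefore at distance at least $\alpha\|t_ku_{i,k}-t_ju_{i,j}\|\ge\alpha t_k\ge5\tau_i$. They are also at distance at most $2\tau_i$, a contradiction.

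(ii) and (iii). We have $\|x_i-x_{i-1}\|+r_i\le2a_i$, and the remaining claims are immediate for $i=1$. For $i\ge2$ we have $a_i\le\xi r_{i-1}$, so $2a_i\le r_{i-1}/4$. Thus $\mathcal B_i\subset\mathcal B_{i-1}$, and $\psi_{i-1}=1$ near $\mathcal B_i$. If $i$ is masked, then also $2a_i\le\tau_{i-1}/4$, so by (i) a neighborhood of $\mathcal B_i$ avoids the tubes $T_{i-1,j}$. Finally, every term of $\phi_{i,k}$ contains the factor $\psi_{i-1}$.
\end{proof}

\begin{lemma}[Validity]\label{lem:valid}
If $\xi$ is a small enough absolute constant, then $F_1,\dots,F_N$ form an instance with $w^*=x_{R+1}$. Each $F_k$ remains strongly convex if all stages after a given one, and any of the masks, are deleted.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geo}, all $\phi_{i,k}$ are linear near $x_{R+1}$, so $\nabla f(x_{R+1})=x_{R+1}-\sum_i\bar z_i=0$. Moreover $x_{R+1}\in\mathcal B_1$, which gives $\|x_{R+1}\|\le2a_1=D$.

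Fix $w$. By the same lemma, only a stage $i$ with $w\in\mathcal B_{i-1}\setminus\mathcal B_i$ can have a nonzero Hessian at $w$, and there is at most one such stage. Stage~1 is linear, so let $i\ge2$. For an orthogonal projector $P$, a point $x$ and $r>0$, the function $\chi(\|P(w-x)\|/r)$ has gradient norm at most $C/r$ and Hessian operator norm at most $C/r^2$. Every $z\in V_i$ is orthogonal to $x_{i-1}$, so $|\langle z,w\rangle|\le\|z\|r_{i-1}$ on $\mathcal B_{i-1}$. The product rule gives
\begin{equation}\label{eq:bump}
\big\|\nabla^2\big(\psi_{i-1}\langle z,\cdot\rangle\big)\big\|\le C\|z\|/r_{i-1}\qquad(z\in V_i).
\end{equation}

If $i$ is not masked, then $\|z_{i,k}\|\le\sqrt2\,\xi r_{i-1}$ and $\|z_{i,k}-\bar z_i\|\le\alpha\xi r_{i-1}$. By~\eqref{eq:bump}, $\|\nabla^2\phi_{i,k}(w)\|\le C\xi$ and $\|\nabla^2h_k(w)\|\le C\xi\alpha$.

If $i$ is masked, \eqref{eq:bump} bounds the Hessian of the first term of $\phi_{i,k}$ by $Cb_i/r_{i-1}\le C\xi\alpha$. On the support of $\omega_{i,j}$ we have $|\langle z_{i,j},w\rangle|\le b_i\tau_{i-1}$, and its three cutoffs have scale at least $\tau_{i-1}$. Hence $\|\nabla^2\omega_{i,j}\|\le Cb_i/\tau_{i-1}=C\xi\eta$. At most one mask is nonzero near $w$, since the tubes are closed and disjoint. So again $\|\nabla^2\phi_{i,k}(w)\|\le C\xi$. In case (b), the masks are the same on all devices and cancel in $h_k$, which gives $\|\nabla^2h_k(w)\|\le C\xi\alpha$. In case (a), at most one device has a nonzero mask near $w$. For that device $\|\nabla^2h_k(w)\|\le C\xi(\alpha+\bar\alpha)$, and for the others $\|\nabla^2h_k(w)\|\le C\xi(\alpha+\bar\alpha/N)$.

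Recall that $\alpha\le\bar\alpha$, and that $\bar\alpha/\sqrt N\le\alpha$ in case (a). In all cases we obtain
\begin{equation*}
\|\nabla^2F_k(w)-I\|\le C\xi,\qquad
\max_k\|\nabla^2h_k(w)\|\le C\xi\bar\alpha,\qquad
\Big(\frac1N\sum_k\|\nabla^2h_k(w)\|^2\Big)^{1/2}\le C\xi\alpha .
\end{equation*}
Choose $\xi$ with $C\xi\le1/2$. Then $\sigma I\preceq\nabla^2F_k\preceq3\sigma I$, and the last two bounds are at most $\delta_{\max}$ and $\delta$, respectively. Integrating along a segment gives~\eqref{eq:max} and, with Jensen's inequality, \eqref{eq:avg}. The proof of the first bound is unaffected by the deletions in the statement.
\end{proof}

\medskip
{\bf A truncated run.} Now apply a uniformly random orthogonal transformation of $\mathbb R^d$ to the whole construction, keeping the same notation. Fix the random seed of the algorithm. Consider the \emph{truncated run}, in which the calls of device $k$ in round $i$ are answered using
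\begin{equation*}
G_{i,k}(w)=\frac12\|w\|^2-\sum_{l\le i}\phi_{l,k}(w)
\end{equation*}
in place of $F_k$. If the algorithm is undefined on some transcript, extend it arbitrarily. In this run, everything that happens in rounds $1,\dots,i-1$ is determined by the rotation restricted to $V_1\oplus\dots\oplus V_{i-1}$. We call this restriction the \emph{past} at round $i$.

\begin{lemma}[Exposure]\label{lem:expose}
Fix a round $i\le R$ and a device $k$. Starting from the past and $z_{i,k}$, one can expose further vectors $z_{i,j}$, with each choice determined by what is already exposed, so that the result of each call of device $k$ in round $i$ of the truncated run is determined by what is exposed. In case (b) with $i$ masked, at most one further vector is exposed per call. Otherwise none is.
\end{lemma}

\begin{proof}
In case (a), and whenever $i$ is not masked, the past and $z_{i,k}$ determine $G_{i,k}$. In the remaining case, write $G_{i,k}=G^\circ+\sum_j\omega_{i,j}$. The past determines the tubes $T_{i-1,j}$. Together with $z_{i,k}$ it determines $G^\circ$, and together with $z_{i,j}$ it determines $\omega_{i,j}$.

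For an evaluation at a point of $T_{i-1,j}$, expose $z_{i,j}$. For an evaluation outside the tubes, expose nothing. In either case $G_{i,k}$ is then known near the point.

For a solve, let $w'$ be the solution of the same subproblem for $G^\circ$. All subproblems considered here have unique stationary points, by Lemma~\ref{lem:valid}. If $w'$ is in no tube, then $G_{i,k}=G^\circ$ near $w'$, so $w'$ is the point of the call. If $w'\in T_{i-1,j}$, expose $z_{i,j}$ and let $w''$ be the solution for $G^\circ+\omega_{i,j}$. If $w''$ were outside $T_{i-1,j}$, it would also solve the subproblem for $G^\circ$, and would equal $w'\in T_{i-1,j}$. Therefore $w''\in T_{i-1,j}$. The other masks vanish near $w''$, so $w''$ is the point of the call, and $G_{i,k}$ is known near it.
\end{proof}

Consider a call of device $k$ in round $i$ of the truncated run, with point $w$. Let $W$ be the span of $V_1,\dots,V_{i-1}$ and of the vectors exposed for this device up to and including this call. Let $\Pi$ be the orthogonal projector onto $V\cap W^\perp$. We treat the output of the truncated run as one more point, with $i=R+1$ and $W=V_1\oplus\dots\oplus V_R$. A point is \emph{typical} if
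\begin{equation}\label{eq:typical}
\|w-x_{i-1}\|>2a_i\qquad\text{or}\qquad\|\Pi w\|\le\tau_i/4 .
\end{equation}

\begin{lemma}[Typical Points]\label{lem:typical}
With probability at least $1/2$, all points of the truncated run are typical.
\end{lemma}

\begin{proof}
Fix one point, and condition on the past and the exposed vectors that define its $W$. These determine $w-x_{i-1}$. The event that a given sequence of indices is exposed depends only on the past and the vectors with those indices. Hence, conditionally, $V\cap W^\perp$ is a uniformly random subspace of $W^\perp$. Its dimension is at most $2RN$, while $\dim W^\perp\ge d/2$. Since $\Pi x_{i-1}=0$, whenever $\|w-x_{i-1}\|\le2a_i$ the conditional expectation of $\|\Pi w\|^2$ is at most $16a_i^2RN/d$. We have $(\tau_i/4)^2=2^{-10}\alpha^2a_i^2$, so by Markov's inequality the point fails to be typical with probability at most $2^{14}RN/(\alpha^2d)$. There are at most $RNQ+1\le2RNQ$ points. A union bound and the assumption on $d$ finish the proof.
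\end{proof}

\begin{lemma}[One Stage per Round]\label{lem:agree}
If $w$ is a typical point of device $k$ in round $i\le R$, then $F_k=G_{i,k}$ on a neighborhood of $w$.
\end{lemma}

\begin{proof}
If $w\notin\mathcal B_i$, all stages after $i$ vanish near $w$ by Lemma~\ref{lem:geo}. So suppose that $w\in\mathcal B_i$. Then $\|w-x_{i-1}\|\le2a_i$, and~\eqref{eq:typical} gives $\|\Pi w\|\le\tau_i/4$.

\emph{Odd $i$.} By Lemma~\ref{lem:expose}, at most one of the vectors $e_{i,g}$ is exposed in case (a), and at most $Q+1$ in case (b). In both cases this is at most $M/16$. Each coordinate $\langle\bar z_i,e_{i,g}\rangle$ lies in $[0,2b_i/M]$. The projection of $\bar z_i$ onto $W$ thus has squared norm at most $b_i^2/(4M)\le a_i^2/4$. Therefore
\begin{equation*}
\|w-x_i\|\ge\|\Pi x_i\|-\|\Pi w\|\ge\frac{\sqrt3}2a_i-\frac{a_i}{32}>r_i,
\end{equation*}
which contradicts $w\in\mathcal B_i$.

\emph{Even $i$.} Only $z_{i,k}$ is exposed, so the range of $\Pi$ contains $V_i\cap z_{i,k}^\perp$ and $V_{i+1}$. In particular $\|P_{i,k}w\|\le\tau_i/4$. If $i=R$, Lemma~\ref{lem:geo}(i) gives $\|w-x_R\|>4\tau_R>r_R$, again a contradiction.

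If $i<R$, then $w\in T_{i,k}$, stage $i+1$ is masked, and $|\langle z_{i+1,k},w\rangle|\le b_{i+1}\tau_i/4$. The last two cutoffs in $\omega_{i+1,k}$ therefore equal $1$ near $w$, so $\omega_{i+1,k}=\psi_i\langle z_{i+1,k},\cdot\rangle$ there. The other masks of that stage vanish near $w$. Since $k\in\Lambda_k$, it follows that $\phi_{i+1,k}=0$ near $w$. Finally, $w\notin\mathcal B_{i+1}$ by Lemma~\ref{lem:geo}(ii), so all later stages vanish near $w$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that all points of the truncated run are typical. By Lemma~\ref{lem:agree}, the values and all derivatives returned in that run are correct for $F_k$. The point of each solve is stationary for the subproblem with $F_k$, so it is also the correct solution. By induction over the calls, the true and truncated runs coincide.

The output $\hat w$ is typical too. If $\|\hat w-x_R\|>2a_{R+1}$, then $\|\hat w-w^*\|>a_{R+1}$. Otherwise
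\begin{equation*}
\|\hat w-w^*\|\ge\|\Pi w^*\|-\|\Pi\hat w\|\ge a_{R+1}-\tau_{R+1}/4\ge a_{R+1}/2 .
\end{equation*}
By Lemma~\ref{lem:typical}, for every seed the error averaged over the rotation is at least $a_{R+1}/4$. By Fubini's theorem, there is a fixed rotation for which the error averaged over the seed is at least $a_{R+1}/4$. Together with~\eqref{eq:amp}, this proves the theorem with $c=\xi/384$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:dane}}\label{app:dane}

\begin{proof}
An update takes one evaluation in its first round and one solve in its second. With $\mu=0$ and $g=\nabla f(w)$, the solution $w_k$ of~\eqref{eq:sub} satisfies $\nabla F_k(w_k)=\nabla h_k(w)$. We also have $\nabla F_k(w^*)=\nabla h_k(w^*)$. Strong convexity gives
\begin{equation*}
\sigma\|w_k-w^*\|\le\|\nabla h_k(w)-\nabla h_k(w^*)\| .
\end{equation*}
By~\eqref{eq:avg}, the average $w^+$ of the $w_k$ satisfies $\|w^+-w^*\|\le\alpha\|w-w^*\|$. There are $\lfloor R/2\rfloor$ complete updates in $R$ rounds.

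For quadratics, let $H_k$ and $H$ be the Hessians of $F_k$ and $f$, and let $\Delta_k=H_k-H$. Then $w_k-w^*=H_k^{-1}\Delta_k(w-w^*)$. Using $H_k^{-1}=H^{-1}-H^{-1}\Delta_kH_k^{-1}$ and $\sum_k\Delta_k=0$, we get
\begin{equation*}
w^+-w^*=-H^{-1}\Big(\frac1N\sum_k\Delta_kH_k^{-1}\Delta_k\Big)(w-w^*).
\end{equation*}
By~\eqref{eq:avg}, the matrix in parentheses lies between $0$ and $(\delta^2/\sigma)I$. Each update therefore contracts by $\alpha^2$.
\end{proof}

\subsection{Proof for Theorem~\ref{th:upper}}\label{app:upper}

\begin{proof}
In place of~\eqref{eq:max}, we use only that each $\nabla h_k$ is $\delta_k$-Lipschitz with $\frac1N\sum_k\delta_k^2\le\delta_{\max}^2$. Let $\bar w^t=\frac1N\sum_kw_k^t$, and define the error and the spread by
\begin{equation*}
E_t^2=\E\,\frac1N\sum_k\|w_k^t-w^*\|^2,\qquad S_t^2=\E\,\frac1N\sum_k\|w_k^t-\bar w^t\|^2 .
\end{equation*}
Then $S_t\le E_t$, $E_1\le D$ and $S_1=0$. Fix $t$, and let $\tilde w$ be the model that a device holding $f$ itself would compute. It satisfies
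\begin{equation}\label{eq:virtual}
\nabla f(\tilde w)=\frac1m\sum_{j\in J_t}\nabla f(w_j^t)-g_t .
\end{equation}

We first bound $\tilde w-w^*$. Since $\sum_j\nabla h_j(\bar w^t)=0$,
\begin{equation*}
\nabla f(\tilde w)=\Big[\frac1m\sum_{j\in J_t}\nabla f(w_j^t)-\frac1N\sum_j\nabla f(w_j^t)\Big]-\frac1N\sum_j\big(\nabla h_j(w_j^t)-\nabla h_j(\bar w^t)\big).
\end{equation*}
Given the models $w_j^t$, the bracket is a centered average of $m$ independent terms. Its conditional second moment is at most $\frac1{mN}\sum_j\|\nabla f(w_j^t)-\nabla f(\bar w^t)\|^2$, so its root mean square is at most $LS_t/\sqrt m$. It is zero if $J_t$ lists every device once. By Cauchy--Schwarz, the last term has root mean square at most $\delta_{\max}S_t$. Strong convexity of $f$ now gives
\begin{equation}\label{eq:common}
\big(\E\|\tilde w-w^*\|^2\big)^{1/2}\le\nu S_t .
\end{equation}

Next we compare the devices with $\tilde w$. From the update rule and~\eqref{eq:virtual},
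\begin{equation*}
\nabla F_k(w_k^{t+1})-\nabla F_k(\tilde w)=\frac1m\sum_{j\in J_t}\big(\nabla h_k(w_j^t)-\nabla h_k(\tilde w)\big).
\end{equation*}
The points on the right do not depend on $k$, so~\eqref{eq:avg} applies. With strong convexity and Jensen's inequality, we obtain for every realization
\begin{equation*}
\frac1N\sum_k\|w_k^{t+1}-\tilde w\|^2\le\frac{\alpha^2}m\sum_{j\in J_t}\|w_j^t-\tilde w\|^2 .
\end{equation*}
We have $\E\frac1m\sum_{j\in J_t}\|w_j^t-w^*\|^2=E_t^2$. The triangle inequality, \eqref{eq:common} and $\nu\le1$ then yield
\begin{equation*}
\Big(\E\,\frac1N\sum_k\|w_k^{t+1}-\tilde w\|^2\Big)^{1/2}\le\alpha(E_t+\nu S_t)\le2\alpha E_t .
\end{equation*}
The mean minimizes the sum of squared distances, so this bounds the spread. Combining it with~\eqref{eq:common} bounds the error:
\begin{equation*}
S_{t+1}\le2\alpha E_t,\qquad E_{t+1}\le2\alpha E_t+\nu S_t .
\end{equation*}

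Thus $E_2\le2\alpha D$, and $E_{t+1}\le2\alpha E_t+2\alpha\nu E_{t-1}$ for $t\ge2$. Write $A_t=A_t(\nu)$. We have $A_{t+1}=\alpha\nu A_{t-1}$, and $\alpha A_t\le A_{t+1}$ because $\alpha\le\nu$. The bound $E_t\le3^{t-1}A_tD$ holds for $t=1,2$, and by induction
\begin{equation*}
E_{t+1}\le(2\cdot3^{t-1}+2\cdot3^{t-2})A_{t+1}D\le3^tA_{t+1}D .
\end{equation*}
Finally, $\E\|\hat w-w^*\|^2\le E_R^2$ by Jensen's inequality.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:minimax}}\label{app:cor}

\begin{proof}
For the lower bound, apply whichever case of Theorem~\ref{th:lower} has $\nu=\beta$.

For the upper bound, Proposition~\ref{prop:dane} suffices if $\beta=1$. Otherwise $Q\ge2$ and $\delta_{\max}<\sigma$. With $m=Q-1$ we then have
\begin{equation*}
\nu=\frac{\delta_{\max}}\sigma+\frac\kappa{\sqrt m}\le(1+\sqrt2\,\kappa)\beta\le2\kappa\beta .
\end{equation*}
Use \cross if $\nu\le1$, and \dane otherwise. In either case the expected error is at most $3^{R-1}A_R(2\kappa\beta)D\le(5\sqrt\kappa)^RA_R(\beta)D$.

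For the number of rounds, put $\lambda=\log(1/(\alpha\beta))$, and note that $(\alpha\beta)^{R/2}\le A_R(\beta)\le(\alpha\beta)^{R/2-1}$. Once $\lambda>2\log(5\sqrt\kappa)$, the two bounds on $\mathcal E_R$ give
\begin{equation*}
\frac{\log(1/\epsilon)}{\lambda/2+\log(1/c)}\le R^*(\epsilon)\le\frac{\log(1/\epsilon)+\lambda}{\lambda/2-\log(5\sqrt\kappa)}+1 .
\end{equation*}
Since $\lambda\ge\log(1/\alpha)\to\infty$, the formula follows.
\end{proof}

\end{document}
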